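# Curriculum Transport in a Latent Space: In the Worst Case, a Shared Encoder Needs Almost One Dimension per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Curricula for reinforcement learning can be generated by transporting a source task distribution to a target one. For non-Euclidean task distances, GRADIENT encodes tasks in $\mathbb R^k$, solves a Euclidean transport problem, and decodes. We ask how well any encoder can do if it is chosen from the task metric and must serve all sources and targets.

For $n$ tasks and the 1-Wasserstein distance, $n-1$ dimensions always give exactly optimal plans. Our main result is that almost no compression is possible in the worst case. For fixed $D$ and $\varepsilon$ and all large $n$, there is a metric on which plans within a factor $D$ of optimal require more than $n^{1-\varepsilon}$ dimensions.

The cause is that source and target share the encoder. On the same metrics, two separate encoders achieve a factor 2 in $O(\log n)$ dimensions. Over all metrics, two encoders need $n^{\Theta(1/D)}$ dimensions for large fixed $D$. For the $p$-Wasserstein distance with $p>1$, a shared encoder can lose a factor $\Omega(\log n/\log\log n)$ in every dimension.

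## 1 Introduction

Curriculum Reinforcement Learning (CRL) reaches hard tasks by training on easier ones first. Huang et al. [1] choose the intermediate task distributions along a Wasserstein geodesic. Their method, GRADIENT, comes with a bound on the loss of policy transfer that is proportional to the distance between consecutive stages.

Euclidean interpolation is often the wrong way to build such stages. In a U-shaped maze, it moves goals through the wall. GRADIENT therefore trains an encoder whose squared distances imitate the task distance, and computes the transport between codes [1, Section 5.4].

However, some $n$-point metrics cannot be imitated in this way to better than a factor of order $\log n$, in any dimension [9]. That fact does not decide how good the method can be. A curriculum needs the right *transport plan*, and an encoder may produce the right plans while getting the distances wrong.

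We therefore study the plans directly, with no restriction on the encoder's architecture or training loss. Our contributions are:

1. We prove that, on worst-case metrics, one encoder serving all sources and targets needs $n^{1-o(1)}$ dimensions to keep 1-Wasserstein plans within any fixed factor of optimal. Dimension $n-1$ gives exact plans.
2. We extend this lower bound to the distance between consecutive stages. The extension covers a fixed encoder, any deterministic decoder that reconstructs the tasks, and any sufficiently large number of stages.
3. We show that separate source and target encoders escape the bound, and determine their worst-case dimension up to constants in the exponent.
4. For $p>1$, we show that no dimension gives a shared encoder a constant factor on all metrics.

## 2 Related Work

**Curricula from optimal transport.** Wasserstein curricula were developed in [1, 2], and their pacing is examined in [3]. Li et al. [4] prove sample-complexity gains when consecutive tasks are close. We ask whether a latent transport solver can produce close stages.

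**Embeddings that preserve distances.** Castro et al. [5] embed a behavioural distance in Euclidean space, and Courty et al. [6] learn embeddings of Wasserstein distances. For general metrics, the theorems of Bourgain [7] and Johnson–Lindenstrauss [8] give plans within a factor $O(\log n)$ in dimension $O(\log n)$. This is the best earlier guarantee we know in our setting. The classical lower bounds [9, 10] concern distances, and Proposition 4.1 shows that such bounds need not carry over to plans.

**Embeddings that preserve decisions.** Adding a constant to all off-diagonal dissimilarities makes them squared Euclidean [11] and preserves certain clustering objectives [12]. Proposition 4.1 applies this device to transport. The closest analogue of our problem is ordinal embedding, where dimension $k$ can force relaxation $\Omega(\log n/(\log k+\log\log n))$ [13]. Bounds of that form leave room for a constant factor at $k=n^{0.01}$. For plans, we exclude it even at $k=n^{0.99}$. Flowtree [14] also computes a plan in a surrogate geometry and evaluates it in the true one, but uses random trees.

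**Techniques.** Our arc instances adapt the Reingold–Tarjan example for greedy matching [15]. We also use Nešetřil's Ramsey theorem [16], random Cayley graphs [17], and the trace bound on rank [18]. The two-encoder bounds adapt Mendel and Naor [19] and Matoušek's counting argument [10]. The cheap chains of particles used for $p>1$ come from Andoni, Naor and Neiman [20].

## 3 Preliminary

### 3.1 Contexts and Contextual Distance

A contextual Markov decision process assigns a task to each context. We consider a set $X$ of $n$ contexts in a metric space $(\mathcal C,d)$. The embedding routine of [1, Algorithm 5] accepts any such $d$.

Up to scaling and a universal constant factor, every finite metric is also a $\pi$-contextual-distance in the sense of [1]. Indeed, let a context select a distribution over deterministic reward streams. The bisimulation distance between streams is a weighted $\ell_1$ distance, so the contextual distance is a multiple of the 1-Wasserstein distance over $\ell_1$. That space contains every finite metric with universally bounded distortion ([21]; see [20, Section 1.5]).

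### 3.2 Optimal Transport

A plan $\theta$ between distributions $\mu,\nu$ is a coupling of them. For $p\ge1$, write
$$\operatorname{cost}_p(\theta)=\big(\mathbb E_\theta\, d(x,y)^p\big)^{1/p},\qquad W_p(\mu,\nu)=\min_\theta\operatorname{cost}_p(\theta).$$

Theorem 4.1 of [1] bounds the transfer loss between stages by a multiple of $W_1(\rho_t,\rho_{t+1})$. For a curriculum with $K$ steps, Corollary 4.1.1 of [1] then uses the case $D=1$ of
$$W_1(\rho_t,\rho_{t+1})\le \frac DK\,W_1(\mu,\nu).\tag{1}$$

## 4 The Limits of Latent Optimal Transport

We define our two measures of quality in Section 4.1, give an exact encoder in Section 4.2, and state the lower bound in Section 4.3.

### 4.1 Problem Formulation

Let $e,e':X\to\mathbb R^k$ encode source and target contexts. The encoder is *shared* if $e=e'$, as in GRADIENT. A plan is *latent-optimal* if it minimizes $\mathbb E_\theta\|e(x)-e'(y)\|^2$ among plans with its marginals. Equivalently, it maximizes $\mathbb E_\theta\langle e(x),e'(y)\rangle$.

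**Definition 4.1 (Plan distortion).** The encoders have *$p$-plan distortion* at most $D$ if $\operatorname{cost}_p(\theta)\le D\,W_p(\mu,\nu)$ for all $\mu,\nu$ on $X$ and all latent-optimal plans $\theta$ between them.

A *decoder* is a map $\operatorname{dec}:\mathbb R^k\to\mathcal C$ with $\operatorname{dec}(e(x))=\operatorname{dec}(e'(x))=x$ on $X$. Stage $\rho_t$ of the decoded curriculum is the law of
$$\operatorname{dec}\big((1-t/K)\,e(x)+(t/K)\,e'(y)\big),\qquad (x,y)\sim\theta .$$

**Definition 4.2 (Stretch).** The $K$-step pipeline has *stretch* at most $D$ if (1) holds for all $\mu,\nu$ on $X$, all latent-optimal $\theta$, and all $t$.

For $1\le p\le2$, distance embeddings give a baseline. Apply Bourgain's theorem, use the fact that the power $p/2$ of a Euclidean metric is Euclidean, and apply the Johnson–Lindenstrauss lemma. The resulting shared encoder has dimension and $p$-plan distortion $O(\log n)$.

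### 4.2 An Exact Encoder

**Proposition 4.1.** Every $n$-point metric has a shared encoder into $\mathbb R^{n-1}$ with 1-plan distortion 1. If $\mathcal C$ is geodesic, some decoder gives stretch 1 for every $K$.

*Proof.* For $M>n\operatorname{diam}X$, the matrix $(MI-[d(x,y)])/2$ is positive definite. Take vectors $e(x)$ with this Gram matrix. They are affinely independent, lie in an affine space of dimension $n-1$, and satisfy
$$\|e(x)-e(y)\|^2=M\,\mathbf 1\{x\ne y\}+d(x,y).$$
By the triangle inequality, some $W_1$-optimal plan leaves the common mass $\min(\mu,\nu)$ in place. That plan minimizes the expectations of both terms, so every latent-optimal plan does too. Finally, decode each edge of the simplex to a constant-speed geodesic. ∎

### 4.3 Theoretical Analysis

The exact encoder removes the factor $\log n$, but it compresses nothing. This leads to the question:

> *Does accepting a constant-factor loss allow a substantially smaller latent space?*

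**Theorem 4.2.** Fix $D\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large $n$, there is an $n$-point metric space on which every shared encoder with 1-plan distortion at most $D$ has dimension $k>n^{1-\varepsilon}$. The ratio of its largest to its smallest nonzero distance is bounded in terms of $D$ and $\varepsilon$.

A decoder cannot repair the loss.

**Corollary 4.2.1.** Fix $D_0\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large $n$, there is an $n$-point metric space $X$ with the following property. For every metric space $\mathcal C\supseteq X$, every shared encoder of dimension $k\le n^{1-\varepsilon}$, every decoder, and every $K\ge12D_0$, the stretch exceeds $D_0$.

Both proofs are in Appendix A.

**Remark 4.1.** The proof follows this intuition. A shared encoder represents a non-Euclidean cost by giving nearby pairs a large bonus. A bonus for identical pairs is harmless, but it uses one dimension per context. A bonus for a whole cluster saves dimensions, but it makes the plan greedy at the scale of that cluster. Greedy choices at many scales compound. Hence dimensions can be saved at only a bounded number of scales.

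## 5 Extensions

### 5.1 Can Two Encoders Do Better?

**Theorem 5.1.** Let $p\ge1$ and $n\ge4$, and allow $e\ne e'$.

- **(a)** For every integer $t\ge1$, every $n$-point metric has encoders of dimension $O(t\,n^{1/t}\log n)$ and $p$-plan distortion $O(t)$.
- **(b)** For every $D\ge1$, some $n$-point metric requires dimension $\Omega(n^{1/(D+1)})$ for $p$-plan distortion at most $D$.
- **(c)** For $\eta\in(0,1]$, the spaces constructed for Theorem 4.2 have encoders of dimension $C(D,\varepsilon)+O(\eta^{-2}\log n)$ and 1-plan distortion at most $1+\eta$.

The proof is in Appendix B. Part (c) gives an exponential gap in dimension between one encoder and two.

When $\mathcal C$ is geodesic, the upper bounds for $p=1$ also bound the stretch. Number the contexts by $\iota$, and append $(\iota(x),0,0)$ to $e(x)$ and $(0,\iota(y),1)$ to $e'(y)$. The latent-optimal plans do not change. Each interior point of a segment now identifies its endpoints and its time, so each segment can be decoded to a geodesic.

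### 5.2 What Happens for $W_p$ with $p>1$?

**Theorem 5.2.** For every $p>1$ there is $c_p>0$ such that, for all large $n$, some $n$-point metric forces $p$-plan distortion at least $c_p\log n/\log\log n$ on every shared encoder of every dimension.

The proof is in Appendix C. For $1<p\le2$, no training objective can therefore improve the worst-case baseline by more than a factor $O_p(\log\log n)$.

## 6 Conclusion and Limitation

On worst-case metrics, a shared encoder can give exact $W_1$ plans in $n-1$ dimensions and cannot give any fixed factor in $n^{1-\varepsilon}$. Separating the source and target encoders removes this obstruction.

There are three main limitations. First, the threshold on $n$ in Theorem 4.2 comes from a Ramsey theorem and is enormous, so the result makes no prediction for the benchmarks of [1]. Second, the encoder is chosen before $\mu,\nu$ and stays fixed across stages, whereas [1, Algorithm 4] retrains it as the metric changes. Third, Corollary 4.2.1 concerns deterministic decoders and the step size (1). It is not a lower bound on the return lost by a particular learner.

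## Appendix A: Proof of Theorem 4.2

Section A.1 fixes notation, and Section A.2 states the tools. Sections A.3 and A.4 prove the theorem and its corollary. The two auxiliary lemmas are proved in Section A.5.

### A.1 Notation and definitions

Put $T=\lceil6D\rceil$, $j=6T^3$ and $J=\lceil4j/\varepsilon\rceil$. For each *level* $i\in\{1,\dots,J\}$, let
$$\ell_i=T^{3i},\qquad r_i=T\ell_i,\qquad R_i=Tr_i,$$
and let $\Lambda=TR_J$. A *constant* is a number depending only on $D$ and $\varepsilon$.

An *ordered metric space* is a metric space with a linear order. A *copy* of one preserves both distances and order. Let $\mathcal T$ be the finite set of ordered four-point metric spaces with integer distances at most $\Lambda$.

### A.2 Preliminaries: arc instances, a test space, and a Ramsey theorem

Consider disjoint arcs on a circle of length $\Lambda$ with its path metric. Let $\mu$ be uniform on their initial endpoints and $\nu$ uniform on their terminal endpoints. The *arc matching* pairs the two ends of each arc.

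**Lemma A.1.** For every set $I$ of $j$ levels there is such an *arc instance*, with integer endpoints, satisfying the following.

- Every arc has a level $i\in I$ and length $\ell_i$. The highest level has at least two arcs.
- An arc of level $i$ is at distance at least $R_i$ from every other arc of level at least $i$.
- The arc matching costs more than $D\,W_1(\mu,\nu)$.

Fix one instance for each $I$. We use the assumption on the encoder only through two consequences.

**(P1)** If $d(x_1,y_2)+d(x_2,y_1)>D\,[d(x_1,y_1)+d(x_2,y_2)]$, then
$$\langle e(x_1),e(y_1)\rangle+\langle e(x_2),e(y_2)\rangle>\langle e(x_1),e(y_2)\rangle+\langle e(x_2),e(y_1)\rangle .$$

**(P2)** The arc matching is not latent-optimal in any isometric image of an arc instance.

If (P1) failed, the crossed matching would be latent-optimal and would cost more than $D$ times the optimum. Property (P2) follows from Lemma A.1. We refer to (P1) as being applied to the pairs $(x_1,y_1)$ and $(x_2,y_2)$.

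**Lemma A.2.** There are a prime $q$, an ordered metric space $Z=\{1,2,3,4\}\times\mathbb Z_q$, a symmetric stochastic matrix $H$ on $Z$, and elements $\xi_{\tau,m},u^*\in\mathbb Z_q$ such that:

- **(a)** For $\tau\in\mathcal T$ and $u\in\mathbb Z_q$, the points $(m,u+\xi_{\tau,m})$, $m=1,\dots,4$, form in this order a copy $\tau[u]$ of $\tau$.
- **(b)** $H(z,w)>0$ implies $d(z,w)\le1$, and $\|Hf\|_2\le\|f\|_2/84$ for every $f$ of mean zero.
- **(c)** The sets $\tau[u]$ and $\tau[u+u^*]$ are at distance at least $3T\Lambda$. The graph joining points of $Z$ at distance at least $3T\Lambda$ is connected.

**Theorem A.3 (Nešetřil [16]).** For finite ordered metric spaces $A,B$ and any finite number of colors, there is a finite ordered metric space $Y$ with the following property. In every coloring of the copies of $A$ in $Y$, some copy of $B$ has all its copies of $A$ of one color.

### A.3 Proof of the theorem

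**Step 1: constructing the space.** In each arc instance, list the arcs by increasing level and order the endpoints accordingly, keeping the two ends of each arc consecutive. Let $B$ be an ordered metric space containing $Z$ and every arc instance, the latter both in this order and in the reverse order. A disjoint union at large mutual distances will do.

Apply Theorem A.3 successively for all $\tau\in\mathcal T$, with $2^{24}$ colors. We obtain a space $Y$ of constant size such that every coloring of its four-point subsets has a *homogeneous* copy of $B$. This means that, in this copy, all copies of each $\tau$ have one color.

Let $v$ be a large integer. For distinct $\omega,\omega'\in[v]^J$, set $d(\omega,\omega')=r_i$, where $i$ is the largest coordinate in which they differ. This is an ultrametric. Define
$$X_v=Y\times[v]^J,\qquad d\big((z,\omega),(w,\omega')\big)=d(z,w)+d(\omega,\omega').$$
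We call $Y\times\{\omega\}$ the *sheet* $\omega$. Let $e:X_v\to\mathbb R^k$ satisfy (P1) and (P2).

On a sheet, write $a_z=e(z,\omega)$. Color each four-point subset of $Y$ by recording which of its 24 labelings $(x,y,x',y')$, specified by rank in the order, satisfy
$$\langle a_x,a_y\rangle+\langle a_{x'},a_{y'}\rangle\le\langle a_x,a_{y'}\rangle+\langle a_{x'},a_y\rangle.\tag{2}$$
Each sheet has a homogeneous copy of $B$. The number of possible copies and color assignments is constant. So there is a set $\Omega$ of at least $cv^J$ sheets that share both, where $c>0$ is a constant. We identify $B$ with this common copy.

**Step 2: finding witnesses at most levels.** A *witness at level $i$* is a space $\tau\in\mathcal T$ with a labeling $(x,y,x',y')$ such that
$$d(x,y)=\ell_i,\qquad d(x,y')\ge R_i,\qquad d(x',y)\ge R_i,$$
and such that (2) holds on every copy of $\tau$ in $B$, on every sheet of $\Omega$. The witness is *low* if $x,y$ are the first two points of $\tau$, and *high* if they are the last two.

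Take any set $I$ of $j$ levels, and consider its arc instance on a sheet of $\Omega$. Choose a latent-optimal plan that is a perfect matching. By (P2), it omits some arc. Let $(x,y)$ be the first omitted arc in the list, and let $i$ be its level.

The matching contains pairs $(x,y')$ and $(x',y)$. All earlier arcs are used, so $x'$ and $y'$ lie on later arcs. They are therefore at distance at least $R_i$ from $x$ and $y$. Optimality gives (2), and homogeneity extends it to all copies and to all sheets of $\Omega$. Thus $I$ contains a level with a low witness.

The reversed instance likewise gives a level of $I$ with a high witness. Since $I$ was arbitrary, all but at most $2j$ levels have witnesses of both kinds. Call these levels *good*.

**Step 3: comparing two sheets.** Fix a good level $i$ and sheets $\omega,\omega'\in\Omega$ at distance $r_i$. For $z,w\in Z$, write $a_z=e(z,\omega)$, $b_z=e(z,\omega')$, and
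$$S(z,w)=\langle a_z,a_w\rangle+\langle b_z,b_w\rangle,\qquad C(z,w)=\langle a_z,b_w\rangle+\langle b_z,a_w\rangle.$$
Both are symmetric in $z,w$. Below, $\tilde z$ denotes any point of $Z$ within distance 1 of $z$. We apply (P1) in three ways.

First, let $d(x,y)=\ell_i$, and use the pairs $((x,\omega),(y,\omega))$ and $((y,\omega'),(x,\omega'))$. Their total length is $2\ell_i$, and the crossed total is $2r_i$. Hence
$$\tfrac12\,[C(x,x)+C(y,y)]\le S(x,y).\tag{3}$$

Second, let $d(z,w)\ge R_i$, and use $((z,\omega),(\tilde z,\omega'))$ and $((\tilde w,\omega'),(w,\omega))$. Their total length is at most $2r_i+2$, and the crossed total is at least $2R_i-2$. Adding the same inequality with the sheets exchanged gives
$$S(z,w)+S(\tilde z,\tilde w)\le C(z,\tilde z)+C(w,\tilde w).\tag{4}$$

Third, let $(z,w)$ and $(z_0,w_0)$ be pairs of length at most $2\Lambda$, at distance more than $2D\Lambda$ from each other. Place the first on $\omega$ and the second on $\omega'$, then exchange the sheets and add. This gives
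$$C(z,w_0)+C(z_0,w)\le S(z,w)+S(z_0,w_0).\tag{5}$$

Now let $\tau$ be a witness at level $i$, and let $(x,y,x',y')$ be the labeled copy $\tau[u]$. Adding (2) over the two sheets gives
$$S(x,y)\le S(x,y')+S(x',y)-S(x',y').$$
Together with (3) and (4), this yields
$$\tfrac12\,[C(x,x)+C(y,y)]\le\sum_{z\in\tau[u]}C(z,\tilde z)-S(\tilde x,\tilde y')-S(\tilde x',\tilde y)-S(x',y').$$

Add the same inequality for $\tau[u+u^*]=(x_0,y_0,x_0',y_0')$. By Lemma A.2(c), we may apply (5) to each of
$$S(x',y')+S(\tilde x_0,\tilde y_0'),\qquad S(x_0',y_0')+S(\tilde x,\tilde y'),\qquad S(\tilde x',\tilde y)+S(\tilde x_0',\tilde y_0).$$
This eliminates $S$ and leaves
$$\begin{aligned}\tfrac12\sum_{z\in\{x,y,x_0,y_0\}}C(z,z)\le{}&\sum_{z\in\tau[u]\cup\tau[u+u^*]}C(z,\tilde z)-C(x',\tilde y_0')-C(\tilde x_0,y')\\&-C(x_0',\tilde y')-C(\tilde x,y_0')-C(\tilde x',\tilde y_0)-C(\tilde x_0',\tilde y).\end{aligned}\tag{6}$$

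Adding a constant vector $h$ to $a$ changes $C(z,w)$ by $\langle h,b_z+b_w\rangle$. Each named point has the same total coefficient on the two sides of (6), so these changes cancel. The same holds for $b$. We may therefore replace $a$ and $b$ by their centered versions, which have mean zero on $Z$.

Average (6) over independent choices $\tilde z\sim H(z,\cdot)$. Then sum over $u\in\mathbb Z_q$, once for a fixed low witness and once for a fixed high witness.

For the low witness, $x$ and $y$ range over $\{1,2\}\times\mathbb Z_q$. For the high witness, they range over $\{3,4\}\times\mathbb Z_q$. Each copy occurs twice, so the left sides total $\sum_zC(z,z)=2\langle a,b\rangle$, with the inner product taken in $\ell_2(Z;\mathbb R^k)$.

The right sides form 28 sums over $u$. In each sum, both base points depend injectively on $u$, and at least one argument carries a tilde. Averaging that argument replaces $a,b$ by $Ha,Hb$. By Cauchy–Schwarz and Lemma A.2(b), each sum has absolute value at most $2\|a\|\|b\|/84$.

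Consequently $\langle a,b\rangle\le E_i(a,b)$, where $E_i$ is a symmetric bilinear form of norm at most $1/3$ on centered functions. The form depends only on the two witnesses. Setting $Q_i=\langle\cdot,\cdot\rangle-E_i$, we obtain
$$Q_i(a,b)\le0,\qquad \tfrac23\|f\|^2\le Q_i(f,f)\le\tfrac43\|f\|^2\quad\text{for all centered }f.\tag{7}$$

**Step 4: counting dimensions.** Define
$$Q(a,b)=\sum_{z,w\in Z:\ d(z,w)\ge3T\Lambda}\langle a_z-a_w,\,b_z-b_w\rangle .$$
By Lemma A.2(c), $Q$ is positive definite on centered functions. It acts on each of the $k$ coordinates separately, so $Q(f,f)$ and $\|f\|^2$ agree up to constant factors independent of $k$.

For any two sheets, equal or not, apply (P1) to $((z,\omega),(z,\omega'))$ and $((w,\omega),(w,\omega'))$. This shows that every summand of $Q(a,b)$ is positive.

For $\omega\in\Omega$, let $f_\omega$ be the centered function $e(\cdot,\omega)$ on $Z$, multiplied by a positive scalar so that $Q(f_\omega,f_\omega)=1$. Such scaling preserves (7). The Gram matrix $G=[Q(f_\omega,f_{\omega'})]$ has unit diagonal, entries in $[0,1]$, and rank at most $k|Z|$. For $s=\sum_{\omega\in\Omega}f_\omega$, it follows that
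$$Q(s,s)=\sum G_{\omega\omega'}\ge\sum G_{\omega\omega'}^2\ge\frac{(\operatorname{tr}G)^2}{\operatorname{rank}G}\ge\frac{|\Omega|^2}{k|Z|}.\tag{8}$$

For an upper bound, call a class of sheets with given coordinates above $i$ a *level-$i$ cell*. Such a cell $U$ splits into $v$ cells $U'$ of level $i-1$, at mutual distance $r_i$. Put $s_U=\sum_{\omega\in U\cap\Omega}f_\omega$.

At a good level, (7) gives $Q_i(s_U,s_U)\le\sum_{U'}Q_i(s_{U'},s_{U'})$, and hence
$$\|s_U\|^2\le2\sum_{U'}\|s_{U'}\|^2 .$$
At any other level, Cauchy–Schwarz gives the same bound with $v$ in place of 2. Iterating over the levels,
$$\|s\|^2\le2^Jv^{2j}\sum_{\omega\in\Omega}\|f_\omega\|^2 .$$
Thus $Q(s,s)$ is at most a constant times $v^{2j}|\Omega|$. Comparing with (8) gives, for a constant $c'>0$,
$$k\ge c'\,v^{J-2j}\ge c'\,(v^J)^{1-\varepsilon/2}.$$

Given a large $n$, choose $v$ and an $n$-point set $X$ with $X_v\subseteq X\subseteq X_{v+1}$. Then $v^J$ is at least a constant multiple of $n$, so $k>n^{1-\varepsilon}$. The distances of $X$ lie in a finite set that does not depend on $n$. ∎

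### A.4 Proof of Corollary 4.2.1

Use the space above with $D=24D_0^2$, and suppose the stretch is at most $D_0$. It suffices to derive (P1) and (P2).

Let $\theta$ be latent-optimal between $\mu$ and $\nu$. Call a pair $(x,y)$ of its support, of length $\ell>0$, *exposed* if some 1-Lipschitz $\varphi:\mathcal C\to\mathbb R$ has $\varphi(x)=0$ and $\varphi(y)=\ell$, and takes no value in $(\ell/6,5\ell/6)$ on $\operatorname{supp}\mu$.

Applying (1) to the point masses at $x$ and $y$ shows that this particle moves at most $D_0\ell/K$ per stage. It therefore spends at least $K/(3D_0)-1\ge K/(4D_0)$ stages with $\varphi\in[\ell/3,2\ell/3]$. At those stages it is at least $\ell/6$ from $\operatorname{supp}\mu$. If all pairs are exposed, then
$$\frac{\operatorname{cost}_1(\theta)}{24D_0}\le\frac1K\sum_{t=1}^KW_1(\mu,\rho_t)\le D_0W_1(\mu,\nu).$$
So a plan whose pairs are all exposed, and whose cost exceeds $D\,W_1(\mu,\nu)$, is not latent-optimal.

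For (P1), put $\eta=d(x_1,y_1)+d(x_2,y_2)$. The two crossed lengths differ by at most $\eta$ and sum to more than $24\eta$, so each exceeds $6\eta$. The functions $d(\cdot,x_1)$ and $d(\cdot,x_2)$ then expose the crossed pairs.

For (P2), fix an arc. Let $\varphi$ rise with slope 1 along it, fall back to 0 along another arc that is at least as long, and be constant elsewhere on the circle. On endpoints it takes only the values $0$ and $\ell$. A 1-Lipschitz extension from the endpoints to $\mathcal C$ exposes the arc. ∎

### A.5 Proof of auxiliary lemmas

**Proof of Lemma A.1.** Start with the circle, cut at 0, as one uncovered interval. Process the levels of $I$ in decreasing order. At level $i$, pack each uncovered interval from its initial end with as many consecutive blocks of length $3R_i$ as fit. In each block, place an arc of length $\ell_i$ at offset $R_i$.

Each arc is at least $R_i$ from the ends of its block, which gives the separation. The remaining intervals have length at least $R_i$. Hence every interval processed at a level $i$ has length at least $6R_i$. It receives at least two blocks, and they fill at least half of it.

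Each level therefore covers at least a fraction $\ell_i/(6R_i)=1/(6T^2)$ of what remains. After $j$ levels, the uncovered length is at most $\Lambda\exp(-T)$.

The total length of the arc matching is the covered length. Matching each initial endpoint to the terminal endpoint of the preceding arc has total length at most the uncovered length. The ratio is at least $\exp(T)-1>D$. ∎

**Proof of Lemma A.2.** Let $q$ be a large prime and $s=\lceil\log^2q\rceil$. Draw all $\xi_{\tau,m}$, and further elements $h_1,\dots,h_s$, independently and uniformly from $\mathbb Z_q$. With probability tending to 1, two events hold.

- No nonzero integer combination of these elements vanishes if the absolute values of its coefficients sum to at most $2\Lambda+2$. There are $(\log q)^{O(1)}$ such combinations, and each vanishes with probability $1/q$.
- For every nonzero $u\in\mathbb Z_q$, we have $|s^{-1}\sum_l\cos(2\pi uh_l/q)|\le1/84$. This follows from Hoeffding's inequality and a union bound.

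Fix such a choice. Give each generator $\pm h_l$ cost 1. For $m\neq m'$, give $\xi_{\tau,m'}-\xi_{\tau,m}$ cost $\tau(m,m')$, the distance between the points of ranks $m$ and $m'$ in $\tau$. Let $|u|$ be the least cost of a word with sum $u$. Distinct points $(m,u)$ and $(m',u')$ of $Z$ have distance $\max(|u-u'|,1)$. Order $Z$ by its first coordinate, breaking ties arbitrarily.

For (a), suppose a word of cost less than $\tau(m,m')$ has sum $\xi_{\tau,m'}-\xi_{\tau,m}$. It has at most $\Lambda$ letters, so by the first event the equality holds formally. Apply the linear functional that sends each $\xi_{\tau,l}$ to $\tau(m,l)$ and all other symbols to zero. Each letter contributes at most its cost, while the total is $\tau(m,m')$. This is a contradiction.

For (b), let $H$ resample the first coordinate uniformly and add a uniformly chosen $\pm h_l$ to the second. Its nontrivial eigenvalues are zero or are the averages in the second event.

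For (c), only $(\log q)^{O(1)}<q/2$ elements satisfy $|u|\le4T\Lambda$. Any other element serves as $u^*$. Moreover, each point is at distance at least $3T\Lambda$ from more than half of $Z$, which gives connectivity. ∎

## Appendix B: Proof of Theorem 5.1

**(a)** Mendel and Naor [19] construct $s=O(tn^{1/t})$ ultrametrics $d_1,\dots,d_s\ge d$ on $X$ with the following property. Each $x$ has an index $i(x)$ such that $d_{i(x)}(x,y)\le Ct\,d(x,y)$ for all $y$, where $C$ is absolute.

Each $d_i^{p/2}$ is an ultrametric, and finite ultrametrics embed isometrically in Euclidean space. By [8], there are maps $h_i:X\to\mathbb R^{O(\log n)}$ with
$$d_i(x,y)^p\le\|h_i(x)-h_i(y)\|^2\le2d_i(x,y)^p .$$
Let $e'(y)$ consist of the $s$ blocks $(h_i(y),\|h_i(y)\|^2)$. Let $e(x)$ equal $(h_{i(x)}(x),-1/2)$ in block $i(x)$ and zero elsewhere.

Up to a function of $x$ and a function of $y$, which do not affect optimal plans, the latent cost is $\|h_{i(x)}(x)-h_{i(x)}(y)\|^2$. This lies between $d(x,y)^p$ and $2(Ct)^pd(x,y)^p$. The plan distortion is thus at most $2Ct$.

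**(b)** Let $N=\lfloor n/2\rfloor$ and $g=\lfloor D\rfloor+2$. There is an $N$-vertex graph with $m\ge N^{1+1/(g-1)}/9$ edges and no cycle of length at most $g$ [10, Section 15.3].

For a signing $\chi$ of its edges, take points $(u,\pm)$ and join $(u,\sigma)$ to $(w,\sigma\chi_{uw})$ for each edge $uw$. Use the path metric truncated at $g$, adding one isolated point if $n$ is odd.

Fix an edge $uw$. A path from $(u,\sigma)$ to $(w,-\sigma\chi_{uw})$ projects to a walk which, closed by $uw$, has negative sign. That closed walk contains a cycle, so the path has length at least $g$. One matching from $\{(u,\pm)\}$ to $\{(w,\pm)\}$ therefore has cost 1, and the other has cost $g>D$. Plan distortion at most $D$ forces
$$\chi_{uw}\,\big\langle e(u,+)-e(u,-),\ e'(w,+)-e'(w,-)\big\rangle>0 .$$

These inner products are $m$ quadratic polynomials in the $V=2Nk$ coordinates of the difference vectors. By Warren's theorem [22], for $m\ge V$ they have at most $(8\mathrm em/V)^V$ strict sign patterns. If $m\ge8V$, this is less than $2^m$. Some signing therefore requires $k>m/(16N)=\Omega(n^{1/(D+1)})$.

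**(c)** The cost $d(z,w)$ on $Y$ equals $-2\langle\mathbf 1_z,-d(\cdot,w)/2\rangle$, which uses $|Y|$ coordinates. As in (a), squared Euclidean distances in $O(\eta^{-2}\log n)$ coordinates approximate the ultrametric on sheets from above within a factor $1+\eta$. Concatenate the two representations. ∎

## Appendix C: Proof of Theorem 5.2

**Step 1: constructing the space.** For every large even $N$ there is a 3-regular graph $G$ whose lazy random walk has norm at most an absolute $\lambda<1$ on mean-zero functions [23]. Put $\ell=\lfloor\frac13\log_2N\rfloor$ and $m=\lceil\ell^{p/(p-1)}\rceil$, and let $M=m+1$.

Give the edges of $G$ length 1. Attach to every vertex a *stalk* of length $\ell$, and join every two stalk tops by a *wire* of length $\ell$. Divide each stalk and wire into $m$ equal steps. The $p$-th powers of these steps sum to at most 1 along each stalk or wire.

Let $X$ consist of all division points, including endpoints, with the path metric. Then $|X|\le N^2M$. We take $N$ of order $n^{1/3}$ and pad $X$ with distant points to size $n$.

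Given an encoder, let $\delta$ be the least latent distance between points on stalks whose feet are at graph distance at least $\ell$. Say it is attained by $x$ and $y$, on the stalks of $u$ and $u'$. If $\delta=0$, swapping $x$ and $y$ is latent-optimal between identical distributions, and the distortion is infinite. So assume $\delta>0$.

**Step 2: finding close stalks with distant codes.** For vertices $a,b$, define
$$F(a,b)=\sum_{z\in\operatorname{stalk}(a)}\ \sum_{w\in\operatorname{stalk}(b)}M^{-6\|e(z)-e(w)\|^2/\delta^2}.$$
This kernel is positive semidefinite because the Gaussian kernel is. It is at most $M^2$ everywhere, and at most $M^{-4}$ when $a,b$ are at graph distance at least $\ell$.

Choose $t=O_p(\log\log N)$ with $\lambda^t\le M^{-6}$. Let $a$ be uniform, and let $b$ be the end of a $t$-step lazy walk from $a$. The spectral bound gives, for large $N$,
$$\mathbb EF(a,b)\le\frac1{N^2}\sum_{a',b'}F(a',b')+\lambda^tM^2\le M^{-4}+\frac{3\cdot2^\ell M^2}N+M^{-4}\le3M^{-4}.$$

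Call $(a,b)$ *separated* if all squared latent distances between the two stalks exceed $\delta^2/2$. A pair that is not separated has $F(a,b)\ge M^{-3}$. By Markov's inequality, $(a,b)$ is separated with probability at least $1-3/M$.

Balls of radius $2\ell$ in $G$ have $O(N^{2/3})$ vertices. We can therefore choose separated pairs $(a_1,b_1)$ and $(a_2,b_2)$, each of graph distance at most $t\le\ell/2$, with $a_1,a_2$ farther than $2\ell$ from each other and from $u,u'$.

**Step 3: forcing a long jump.** Consider a route made of three pieces:

1. from $x$ up its stalk, along a wire, and down to $a_1$;
2. from $b_1$ up, along a wire, and down to $a_2$;
3. from $b_2$ up, along a wire, and down to $y$.

Let its points be $z_0=x,\dots,z_L=y$. Take $\mu$ uniform on $z_0,\dots,z_{L-1}$ and $\nu$ uniform on $z_1,\dots,z_L$. Shifting each point to the next gives $W_p(\mu,\nu)^p\le(9+2t^p)/L$.

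Every perfect matching consists of a path from $x$ to $y$ together with cycles. One latent-optimal plan therefore follows a path of least total squared latent length and fixes all other points. That total is at most $\delta^2$, the cost of the direct jump.

A curve of length less than $\ell$ cannot traverse a whole stalk or wire. Hence two points of different pieces are closer than $\ell$ only if they lie on the stalks of $a_1,b_1$ or on those of $a_2,b_2$. A path whose steps are all shorter than $\ell$ must then cross both separated pairs, at a latent cost above $\delta^2$.

The latent-optimal path thus contains a step of length at least $\ell$, and the plan distortion is at least
$$\frac{\ell}{(9+2t^p)^{1/p}}\ge c_p\,\frac{\log n}{\log\log n}.\qquad∎$$
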